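# Spectral thresholds for the local convergence of the nonlinear CSCS-like iteration method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A published criterion for Toeplitz absolute value equations (AVEs) states that the nonlinear CSCS-like iteration converges locally if all its linearizations at the solution have spectral radius below 1. We show that the criterion is false, and that it stays false with any positive constant in place of 1. We then determine what should replace this constant. Consider real Toeplitz matrices of order $n$ with positive definite circulant and skew-circulant parts, and fix a sufficiently large shift $\sigma$. For solutions with at most $m$ zero components, where $m\ge2$ is fixed, the threshold has the exact order $(\log n)/n$. For one zero component it lies between two negative powers of $n$, whose exponents both tend to zero as $\sigma\to\infty$. We also prove an explicit sufficient condition for all shifts and any number of zero components.

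**MSC.** 65H10, 65F10, 15B05, 39A30.

## 1. Introduction

This paper concerns the absolute value equations (AVEs)
$$Ax-|x|=b,\qquad A\in\mathbb R^{n\times n},\quad x,b\in\mathbb R^n, \tag{1.1}$$
where $A$ is a Toeplitz matrix and the absolute value is taken componentwise. AVEs are closely related to linear complementarity problems [4], and many splitting methods have been designed for them. These include the Picard-HSS method [7], the nonlinear HSS-like method [11] and its relaxed preconditioned version [10].

Every Toeplitz matrix has a circulant and skew-circulant splitting (CSCS) $A=C+S$, in which $C$ and $S$ have the same diagonal [5]. Both parts are assumed to be positive definite, meaning that their eigenvalues have positive real parts. Gu, Huang, Li, Wang and Li [1] proposed the nonlinear CSCS-like iteration
$$\begin{cases}(\sigma I+C)x^{(k+\frac12)}=(\sigma I-S)x^{(k)}+|x^{(k)}|+b,\\ (\sigma I+S)x^{(k+1)}=(\sigma I-C)x^{(k+\frac12)}+|x^{(k+\frac12)}|+b,\end{cases}\qquad \sigma>0. \tag{1.2}$$
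Let $x^*$ solve (1.1). Let $\mathcal F$ be the set of diagonal matrices $F$ with $F_{ii}=\operatorname{sign}x_i^*$ if $x_i^*\neq0$, and $F_{ii}=\pm1$ otherwise. Put
$$M(F,\tilde F)=(\sigma I+S)^{-1}(\sigma I-C+F)(\sigma I+C)^{-1}(\sigma I-S+\tilde F),\qquad \hat\rho=\max_{F,\tilde F\in\mathcal F}\rho(M(F,\tilde F)).$$
Theorem 3.2 of [1] asserts that $\hat\rho<1$ makes $x^*$ a *point of attraction*, that is, all iterations started near $x^*$ converge to it. This is clear when $x^*$ has no zero component. The general case is deduced there from a nonsmooth Ostrowski theorem quoted from [10].

For general piecewise linear maps, stable pieces do not guarantee a stable fixed point. The closest earlier examples are the dangerous border collisions of Hassouneh, Abed and Nusse [2] (see also [9]) and the counterexamples to the discrete-time Kalman conjecture [3, 8]. They do not settle the case of (1.2), whose matrices are constrained by the Toeplitz structure and by positive definiteness. Nor do they determine how small the spectral radii must be to restore convergence.

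We answer both questions. Let $m$ be the number of zero components of $x^*$.

* For all $\sigma>0$ and $m\geq1$, the condition $\hat\rho\le10^{-6}/(m^4n)$ implies attraction (Theorem 1).
* For $m=1$ and each integer $k\ge2$, the condition $\hat\rho\le c_kn^{-1/k}$ suffices once $\sigma\ge\sigma_k$ (Theorem 2). For each large $\sigma$, attraction can fail with $\hat\rho\le C_\sigma n^{-1/k}$, where $k=O(\sigma\log\sigma)$ (Theorem 4).
* For fixed $m$, large $n$, and $\sigma$ above an absolute constant, the condition $\hat\rho\le c_m(\log n)/n$ suffices (Theorem 3). For each large $\sigma$, attraction can fail with $m=2$ and $\hat\rho\le C_\sigma(\log n)/n$ (Theorem 5).

The examples exist for all large $n$ in an arithmetic progression depending on $\sigma$. They have periodic orbits arbitrarily close to $x^*$.

Section 2 collects preliminary results and describes the error of (1.2). Section 3 proves the convergence conditions. Section 4 constructs the examples, and Section 5 gives conclusions.

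## 2. Preliminaries

We write $\iota=\sqrt{-1}$, $t^\pm=\max(\pm t,0)$ and $\|f\|_r=\max_{|z|\le r}|f(z)|$. A norm without a subscript is the Euclidean or spectral norm. The principal submatrix of $G$ on an index set $J$ is $G_J$, and the empty minor equals 1. Constants in $O(\cdot)$ are absolute unless a dependence is indicated.

### 2.1. Preliminary results

A *cycle* of length $\ell\ge1$ is a list of distinct indices $s_1,\dots,s_\ell$. Its *product* in $G$ is $G_{s_1s_2}\cdots G_{s_\ell s_1}$. We use a standard scaling fact. If $\gamma>0$ and all cycle products have modulus at most $\gamma^\ell$, then a positive diagonal similarity makes all entries at most $\gamma$ in modulus.

Cycle bounds of the following kind go back to Rump [6].

**Lemma 1.** *Let $G\in\mathbb C^{2m\times2m}$ satisfy $|\det(I+G)_J|\le B$ for all $J$. Then every cycle product of length $\ell$ has modulus at most $(22mB)^\ell$.*

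*Proof.* For diagonal $D$, the function $\det(I+GD)$ is affine in each entry of $D$, and its values on $\{0,1\}^{2m}$ are the given minors. Its modulus is therefore at most $B(1+\frac1{2m})^{2m}\le eB$ when $\|D\|\le1/(4m)$. By the Schwarz lemma it has no zero with $\|D\|\le1/(11mB)$.

After rescaling, it suffices to bound the cycle products by $2^\ell$ when $\det(I-GD)\ne0$ for all complex diagonal $D$ with $\|D\|\le1$. This hypothesis gives $|G_{kk}|<1$, which settles $\ell=1$.

For a longer cycle, choose an index $k$ on it. For $|d|=1$, the Schur complement
$$G^{(d)}_{st}=G_{st}+\frac{dG_{sk}G_{kt}}{1-dG_{kk}},\qquad s,t\neq k,$$
satisfies the same hypothesis. By Jensen's formula, the geometric mean of $|G^{(d)}_{st}|$ over $|d|=1$ is
$$\max\big(|G_{st}|,\ |G_{sk}G_{kt}-G_{st}G_{kk}|\big)\ge\max\big(|G_{st}|,\ \tfrac12|G_{sk}G_{kt}|\big).$$
Hence, for some $d$, the cycle with $k$ deleted has a product in $G^{(d)}$ of at least half the original modulus. Induction completes the proof. ∎

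Group the $2m$ indices into pairs $\{i,i'\}$. Call a cycle *mixed* if it meets more than one pair.

**Lemma 2.** *There is $\vartheta=\vartheta(m)>0$ with the following property. If $G$ is as in Lemma 1 and*
$$\Big|\det(I+G)_J-\prod_i\det(I+G)_{J\cap\{i,i'\}}\Big|\le\eta\quad\text{for all }J, \tag{2.1}$$
*then every mixed cycle product is $O_{m,B}(\eta^\vartheta)$.*

*Proof.* We first recall the classical case $\eta=0$. Then $\det(I+GD)$ factors over the pairs. For $s,t$ in different pairs,
$$0=\partial_s\partial_t\log\det(I+GD)=-N_{st}N_{ts},\qquad N=G-GDG+GDGDG-\cdots.$$
Thus one of the power series $N_{st}$, $N_{ts}$ vanishes. A shortest path from $s$ to $t$ in the graph of $G$ contributes a monomial to $N_{st}$ that no other walk contributes. So $s$ and $t$ do not lie on a common cycle with nonzero product.

By Hilbert's Nullstellensatz, a fixed power of each mixed cycle product lies in the ideal generated by the differences in (2.1). This proves the assertion for matrices with bounded entries. Lemma 1 and diagonal scaling reduce the general case to that one. ∎

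**Lemma 3.** *For a real polynomial $p\ne0$ and $r>0$,*
$$\log\|p\|_r\le\frac1\pi\int_{\mathbb R}\log|p(\iota y)|\,\frac{r\,dy}{r^2+y^2}.$$

*Proof.* It suffices to check irreducible real factors. By Poisson's formula, the right side equals $\log(r+|\zeta|)$ for a real factor $z-\zeta$. It equals $\log(r^2+2r|\operatorname{Re}\zeta|+|\zeta|^2)$ for $(z-\zeta)(z-\bar\zeta)$. The triangle inequality gives the claim in both cases. ∎

### 2.2. The error of the nonlinear CSCS-like iteration method

Let $x^*$ have $m\ge1$ zero components, and let $E\in\mathbb R^{n\times m}$ consist of the corresponding unit vectors. Let $F_0\in\mathcal F$ have the sign $+1$ at these components. Put
$$P=\sigma I+C,\quad Q=\sigma I+S,\quad X=(\sigma I-C+F_0)P^{-1},\quad Y=(\sigma I-S+F_0)Q^{-1}.$$
Since $C$ is normal and positive definite, $v^TPv\ge\sigma\|v\|^2$ for real $v$. Consequently,
$$\|P^{-1}\|\le\frac1\sigma,\qquad \|X\|\le1+\frac1\sigma,\qquad \|P^{-1}e_i\|^2=\|P^{-T}e_i\|^2\le\frac{(P^{-1})_{ii}}\sigma. \tag{2.2}$$
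The same bounds hold for $Q$ and $Y$.

As long as the errors $x_k=x^{(k)}-x^*$ and $y_k=x^{(k+\frac12)}-x^*$ are small, they satisfy exactly
$$Py_k=YQx_k+2Ea_k,\qquad Qx_{k+1}=XPy_k+2Ea_k', \tag{2.3}$$
$$a_k=(E^Tx_k)^-,\qquad a'_k=(E^Ty_k)^-. \tag{2.4}$$
Regard $a,a'$ as free inputs in (2.3), and let $z$ denote a delay by one step. With $R=(I-zXY)^{-1}$, the response is
$$x=2zQ^{-1}R(XEa+Ea'),\qquad y=P^{-1}(YQx+2Ea). \tag{2.5}$$
Let $H(z)$ be the $2m\times2m$ transfer matrix from $(a,a')$ to $(E^Tx,E^Ty)$. A zero component $i$ gives the index $i$ for the full step and the index $i'$ for the half step.

For a set $J$ of indices, let $M_J=M(F,\tilde F)$, where at the zero components $\tilde F_{ii}=-1$ exactly when $i\in J$, and $F_{ii}=-1$ exactly when $i'\in J$. Put $\Phi_J(z)=\det(I-zM_J)$. Then $M_\emptyset$ is similar to $XY$. The matrix $M_J$ arises by setting the inputs in $J$ equal to the negatives of their outputs, and the other inputs equal to zero. Schur's determinant formula therefore gives
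$$\det(I+H)_J=\Phi_J/\Phi_\emptyset. \tag{2.6}$$
The following properties come directly from (2.2) and (2.5).

* **(H1)** $H_{st}=p_{st}/\Phi_\emptyset$, where $p_{st}$ is a real polynomial of degree at most $n$.
* **(H2)** $H_{j'i}(0)=2(P^{-1})_{ji}$, and all other entries vanish at 0. The coefficient of $z$ in $H_{ij'}$ is $2(Q^{-1})_{ij}$.
* **(H3)** If $\sigma\ge4$, then $\|H_{st}\|_{1/2}=O(1/\sigma)$.

If $\hat\rho\le\varepsilon$, expanding the logarithms of the determinants gives
$$\log\det(I+H)_J=\sum_{j\ge1}c_{J,j}z^j,\qquad |c_{J,j}|\le2n\varepsilon^j. \tag{2.7}$$

Let $\Gamma_{st}$ be the sum of the moduli of the Taylor coefficients of $H_{st}$. The next lemma is the usual small-gain argument.

**Lemma 4.** *If $\rho(M_\emptyset)<1$ and $\rho(\Gamma)<1$, then $x^*$ is a point of attraction.*

*Proof.* Run (2.3)–(2.4) from $x_0$, and let $w\in\mathbb R^{2m}$ be a partial sum of the vectors $|(E^Tx_k,E^Ty_k)|$. Then $w\le\Gamma w+c\|x_0\|\mathbf 1$, where $c$ does not depend on $x_0$ or on the number of terms. Since $(I-\Gamma)^{-1}\ge0$, the inputs are summable, and $\sum_k(\|x_k\|+\|y_k\|)\le c'\|x_0\|$. For small $x_0$ the errors thus stay where (2.3)–(2.4) is exact, and they tend to zero. ∎

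## 3. Convergence conditions for the nonlinear CSCS-like iteration method

Throughout this section, $C$ and $S$ are real and positive definite, and $\varepsilon$ is an upper bound for $\hat\rho$.

### 3.1. Arbitrary shifts

**Theorem 1.** *Let $\sigma>0$, and let $x^*$ have $m\ge1$ zero components. If $\hat\rho\le10^{-6}/(m^4n)$, then $x^*$ is a point of attraction.*

*Proof.* Since $M_J$ is real, $|\Phi_J(\iota y)|^2=\det(I+y^2M_J^2)\le(1+\varepsilon^2y^2)^n$. By (2.6) and Lemma 1, every cycle of length $\ell$ satisfies
$$\prod_{\rm cycle}|p_{st}(\iota y)|\le(22m)^\ell(1+\varepsilon^2y^2)^{n\ell/2},\qquad y\in\mathbb R. \tag{3.1}$$
Lemma 3 then gives $\prod\|p_{st}\|_r\le\big(22m(1+\varepsilon r)^n\big)^\ell$.

Take $\varepsilon=10^{-6}/(m^4n)$ and $r=1/(2n\varepsilon)$. Then $|\Phi_\emptyset|\ge\frac12$ on $|z|\le r$, so $\prod\|H_{st}\|_r\le(73m)^\ell$. Cauchy's estimate gives $\Gamma_{st}\le2\|H_{st}\|_r$, with an additional factor $1/r$ if $H_{st}(0)=0$. By (H2), this factor occurs for at least half the entries of a cycle. Diagonal scaling now yields
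$$\rho(\Gamma)\le2m\cdot146m/\sqrt r<1,$$
and Lemma 4 applies. ∎

### 3.2. One zero component

**Lemma 5.** *For each integer $k\ge2$ there is $\sigma_k\ge4$ with the following property. If $\sigma\ge\sigma_k$ and $n\varepsilon^k\le1/\sigma_k$, then $\rho(\Gamma_{\{i,i'\}})\le\frac12$ for every zero component $i$.*

*Proof.* Constants in this proof may depend on $k$. Put $\eta=1/\sigma_k$, which will be chosen small. Note that $\varepsilon\le\eta^{1/k}$.

For $J\subseteq\{i,i'\}$, estimate $c_{J,j}$ by (H3) when $j<k$, and by (2.7) when $j\ge k$. This gives
$$\log\det(I+H)_J=O(\eta|z|^k),\qquad 1\le|z|\le1/(2\varepsilon).$$
Hence $\Gamma_{ii}$ and $\Gamma_{i'i'}$ are $O(\eta)$. Moreover, the function
$$g=H_{ii'}H_{i'i}=(1+H_{ii})(1+H_{i'i'})-\det(I+H)_{\{i,i'\}}$$
satisfies $\|g\|_3=O(\eta)$, and $\log\|g\|_t\le t^k$ for $3\le t\le1/(2\varepsilon)$. It is nonzero by (H2). Write $\|g\|_3=e^{-\Omega}$, so that $\Omega\to\infty$ as $\eta\to0$. It remains to show that the product of the norms of its two factors is also small.

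*Step 1: one factor is nearly maximal at the origin.* The matrices $2\sigma P^{-1}$ and $2\sigma Q^{-1}$ have constant diagonals, say $u$ and $v$. By (2.2),
$$\tfrac1n\operatorname{tr}XY=1-u-v+\tfrac{4\sigma^2}{n}\operatorname{tr}(P^{-1}Q^{-1})+O(1/\sigma),\qquad \tfrac{4\sigma^2}{n}|\operatorname{tr}(P^{-1}Q^{-1})|\le2\sqrt{uv}.$$
Since $|\operatorname{tr}XY|\le n\varepsilon$, we get $\max(u,v)\ge\frac18$ for small $\eta$. By (H2) and (H3), one of the functions $h=H_{i'i}$ and $h=H_{ii'}/z$ satisfies
$$\|h\|_{1/2}=O(|h(0)|). \tag{3.2}$$

*Step 2: this factor has few zeros.* Let $\nu=\sum\min(1,|\zeta|^{-k-1})$, summed over the zeros and poles of $h$ with multiplicity. There are at most $2n$ of them. Those in $|z|<1/\varepsilon$ are zeros of $g$.

Fix $T>2$. If $g$ has $N(t)$ zeros in $|z|\le t$, dividing by their Blaschke factors for the disc $|z|\le Tt$ gives $\|g\|_t\le(2/T)^{N(t)}\|g\|_{Tt}$. Thus
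$$N(t)\le\frac{(Tt)^k+\Omega}{\log(T/2)},\qquad 3\le t\le\frac1{2T\varepsilon}.$$
The more distant zeros and poles contribute at most $2n(2T\varepsilon)^{k+1}$ to $\nu$. This is at most 1 if $\eta$ is small in terms of $T$. Summing over dyadic annuli, we obtain
$$\nu\le1+O\Big(\frac{T^k+\Omega}{\log(T/2)}\Big). \tag{3.3}$$

*Step 3: its modulus varies little on some circle.* For $|\zeta|>4$, expand $\log(1-z/\zeta)$ up to degree $k$. On $|z|\le3$ this gives
$$\log|h(z)|=\text{const}+\sum_{|\zeta|\le4}\log|z-\zeta|+\operatorname{Re}p(z)+O(\nu),$$
where $\deg p\le k$, $p(0)=0$, and the sum has $O(\nu)$ terms.

On the circle $|z|=\frac12$, the mean of $\log|h|$ is at least $\log|h(0)|$. By (3.2), its mean absolute deviation is therefore $O(1)$. The same is true of each $\log|z-\zeta|$. So $\operatorname{Re}p$ has $L^1$ norm $O(1+\nu)$ on this circle. Since $\deg p\le k$, it follows that $\|p\|_3=O(1+\nu)$.

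The oscillation of $\log|z-\zeta|$ on $|z|=r$ is $\log\frac{r+|\zeta|}{|r-|\zeta||}$, whose integral over $2\le r\le3$ is $O(1)$. Hence $\log|h|$ has oscillation $O(1+\nu)$ on some circle of radius $r\in[2,3]$. For this radius,
$$\Gamma_{ii'}\Gamma_{i'i}\le4\|h\|_r\|g/h\|_r\le e^{O(1+\nu)-\Omega}.$$
By (3.3), we can fix $T=T(k)$ so that the last expression is $O(e^{-\Omega/2})$. Taking $\eta$ small completes the proof. ∎

Lemmas 4 and 5 immediately give the following result.

**Theorem 2.** *Let $k\ge2$ be an integer and $\sigma\ge\sigma_k$. If $x^*$ has one zero component and $\hat\rho\le(\sigma_kn)^{-1/k}$, then $x^*$ is a point of attraction.*

### 3.3. A fixed number of zero components

Both half steps of (1.2) come from the same equation. This forces an identity among the numbers $\Phi_J(1)$, which suppresses the interaction between different zero components.

**Theorem 3.** *For each $m$ there are $c_m>0$ and $n_m$ with the following property. If $\sigma\ge\sigma_2$, $n\ge n_m$, $x^*$ has at most $m$ zero components, and $\hat\rho\le c_m(\log n)/n$, then $x^*$ is a point of attraction.*

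*Proof.* It suffices to treat exactly $m\geq1$ zeros. Constants may depend on $m$. Put $\varepsilon=c_m(\log n)/n$ and $\delta=n\varepsilon^2$, so that $\delta\to0$. By (2.7) and (H2), for $|z|\le1$,
$$\det(I+H)_J=e^{c_Jz+O(\delta)},\qquad c_J=\sum_{s\in J}\frac{dH_{ss}}{dz}(0)-\sum_{i\in J,\ j'\in J}d_{ij}, \tag{3.4}$$
where $d_{ij}=4(Q^{-1})_{ij}(P^{-1})_{ji}$. All terms in $c_J$ are bounded, by (2.2) and (H3). Also, (2.2) gives $d_{ii}>0$ and $d_{ij}^2\le4d_{ii}/\sigma^2$.

We have
$$\Phi_J(1)\det P\det Q=\det\begin{pmatrix}Q&-(\sigma I-C+F)\\-(\sigma I-S+\tilde F)&P\end{pmatrix}.$$
The right side is affine in each of $F_{ii}$ and $\tilde F_{ii}$. It vanishes when both equal $-2\sigma$, because two rows then coincide. Put $\theta=(2\sigma-1)/(2\sigma+1)$. Extrapolating from the values $\pm1$, we find that whenever $i,i'\notin J$,
$$\Phi_{J\cup\{i,i'\}}(1)-\theta\,\Phi_{J\cup\{i\}}(1)-\theta\,\Phi_{J\cup\{i'\}}(1)+\theta^2\Phi_J(1)=0. \tag{3.5}$$

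Let $j\ne i$, and put
$$\alpha=c_{\{i\}},\quad \alpha'=c_{\{i'\}},\quad w=e^{\alpha'}-\theta,\quad \tilde w=e^{\alpha'-d_{ii}}-\theta.$$
Substituting (3.4) in (3.5) for $J=\emptyset$ and for $J=\{j'\}$ gives
$$e^\alpha\tilde w=\theta w+O(\delta),\qquad e^\alpha\tilde w=e^{d_{ij}}\theta w+O(\delta).$$
Thus $d_{ij}w=O(\delta)$, and then $d_{ij}\tilde w=O(\delta)$. Since $w-\tilde w$ is comparable to $d_{ii}$, we get $d_{ij}d_{ii}=O(\delta)$. Hence $|d_{ij}|^3=O(\delta)$.

By (3.4), for $|z|\le1$ the matrix $H(z)$ now satisfies the hypotheses of Lemma 2 with $B=O(1)$ and $\eta=O(\delta^{1/3})$. For a mixed cycle, (3.1) therefore improves by a factor $O(\delta^{\vartheta/3})$ on $|y|\le1$. For $r=2$, this interval has weight greater than $\frac14$ in Lemma 3. Consequently,
$$\prod_{\rm cycle}\Gamma_{st}=O\Big(\delta^{\vartheta/12}\Big(\frac{1+2\varepsilon}{1-2\varepsilon}\Big)^{2mn}\Big)=O\big(\delta^{\vartheta/12}n^{10mc_m}\big).$$
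With $c_m=\vartheta/(200m)$, this tends to zero.

By Lemma 5, every block $\Gamma_{\{i,i'\}}$ has spectral radius at most $\frac12$ for large $n$. Expand the characteristic polynomial of $\Gamma$ in cycle products. Its coefficients differ by $o(1)$ from those of the product of the characteristic polynomials of these blocks. Hence $\rho(\Gamma)<1$ for large $n$, and Lemma 4 applies. ∎

## 4. Examples

In this section $\sigma\ge\sigma_*$, where $\sigma_*$ is a sufficiently large absolute constant. Put
$$\kappa=\frac2{2\sigma+1},\qquad c=\frac1{2\sigma}=\frac\kappa2+O(\kappa^2),\qquad\lambda_0=1+\frac\kappa8.$$
For a power series $f=\sum f_kz^k$, let $\|f\|_*=\sum\|f_k\|\lambda_0^{-k}$. This norm is submultiplicative.

Let $q$ be an even integer nearest to $\log(1/\kappa)/(1.075\kappa)$. We call $n$ *admissible* if $n=2qh$ with $h\equiv6\pmod{12}$.

### 4.1. Toeplitz matrices with a prescribed transfer matrix

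**Lemma 6.** *Let $m\in\{1,2\}$ and $\beta_0=\kappa/2+O(\kappa^2)$. Let*
$$\beta=\beta_0I+\sum_{k=1}^D\beta_kz^k,\qquad\mu=\sum_{k=1}^D\mu_kz^k$$
*have real $m\times m$ Toeplitz coefficients, with $\|\beta-\beta_0I\|_*=O(\kappa^3)$ and $\|\mu\|_*=O(\kappa^4)$. For every admissible $n\ge C_\sigma D$ there is a real Toeplitz AVE, with positive definite $C,S$ and a solution with $m$ zero components, such that $M_\emptyset$ is nilpotent and*
$$H=\begin{pmatrix}\kappa z(\beta+\mu)&\kappa zI\\ \kappa(I+\beta+z\mu)&0\end{pmatrix}. \tag{4.1}$$

*Proof.* We take $x^*\ge0$, so that $F_0=I$. Then
$$C=(2\sigma+1)(I+X)^{-1}-\sigma I,\qquad S=(2\sigma+1)(I+Y)^{-1}-\sigma I.$$
We construct a real circulant $X$ and a real skew-circulant $Y$. They define the positive definite CSCS of a Toeplitz matrix provided that
$$\text{their eigenvalues lie in }\{\zeta:|\zeta-c|<1+c\},\qquad \operatorname{tr}(I+X)^{-1}=\operatorname{tr}(I+Y)^{-1}. \tag{4.2}$$

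*Step 1: the matrices.* Let $N=n/2=qh$ with $h\ge200D$, and number the coordinates from 0. Let $x^*$ vanish at $N/4$, and also at $N/4+3$ if $m=2$. Its other components equal 1, and $b=Ax^*-|x^*|$.

Write $\beta_{k,\Delta}$ and $\mu_{k,\Delta}$ for the entries whose row position minus column position is $\Delta\in\{0,\pm3\}$. Only $\Delta=0$ occurs if $m=1$. Define $Z_\pm e_j=e_{j+1}$ for $j<n-1$, and $Z_\pm e_{n-1}=\pm e_0$. For a parameter $\xi\in[1-\kappa/10,\,1-\kappa/20]$, put
$$\lambda=\xi(1+\kappa/4)\ge\lambda_0,\qquad w_k=k\lambda^{k-1}\xi^2,\qquad W=Z_-^{h+12}.$$
Set
$$X=\tfrac12(I+Z_+^N)(2\beta_0I+\xi Z_+^{-h}),\qquad Y=Y_0+Y_1+Y_2,$$
where
$$Y_0=(1+\kappa/4)W+cW^2,\qquad Y_1=\sum_{k,\Delta}\frac{2\beta_{k,\Delta}}{w_k}Z_-^{2h-12(k-1)+\Delta},$$
$$Y_2=\kappa^2Z_-^{N/2+h+1}-\sum_{k,\Delta}\frac{\mu_{k,\Delta}}{\kappa^2w_k}Z_-^{N/2+h-1-12(k-1)+\Delta}.$$
The hypotheses give $\|Y_1\|=O(\kappa^3)$ and $\|Y_2\|=O(\kappa^2)$.

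*Step 2: positive definiteness.* The eigenvalues of $X$ are $0$ and numbers $2\beta_0+\xi\zeta$ with $|\zeta|=1$. They lie in the required disc, because $|2\beta_0-c|+\xi<1+c$. For $|u|=1$,
$$|(1+\kappa/4)u+cu^2-c|\le\sqrt{(1+\kappa/4)^2+4c^2}\le1+c-\kappa/5. \tag{4.3}$$
The matrices $Y_0,Y_1,Y_2$ are normal and commute. So the eigenvalues of $Y$ also lie in the disc, and $\|(I+Y)^{-1}\|=O(1/\kappa)$.

*Step 3: equal traces.* Let $B=(I+Y_0)^{-1}$. By the maximum principle, (4.3) holds for $|u|\le1$. The function $1/(1+(1+\kappa/4)u+cu^2)$ is therefore analytic there, and its mean on the unit circle is 1.

The eigenvalues of $W$ are equally spaced on the unit circle, each with multiplicity $\gcd(n,h+12)\le24q$. Hence $n^{-1}\operatorname{tr}B=1+O(\kappa^2)$ once $h$ is large in terms of $\sigma$. By (4.3), every eigenvalue $\zeta$ of $B$ satisfies $|\zeta|^2\le(5/\kappa)\operatorname{Re}\zeta$. Thus $n^{-1}\operatorname{tr}B^TB=O(1/\kappa)$.

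Conjugation by $\operatorname{diag}(e^{2\pi\iota j/3})$ fixes $B$ and multiplies each term of $Y_2$ by a nontrivial cube root of unity. Therefore $\operatorname{tr}B^2Y_2=0$. The identity
$$(I+Y)^{-1}=B-B^2(Y_1+Y_2)+B^2(Y_1+Y_2)^2(I+Y)^{-1}$$
now gives $n^{-1}\operatorname{tr}(I+Y)^{-1}=1+O(\kappa^2)$, uniformly in $\xi$.

On the other hand, averaging over the $q$th roots of unity gives
$$\frac1n\operatorname{tr}(I+X)^{-1}=\frac12+\frac1{2(1+2\beta_0)(1-t^q)},\qquad t=\frac{\xi}{1+2\beta_0}.$$
As $\kappa\to0$, the values of $t^q$ at the two endpoints for $\xi$ are asymptotic to $\kappa^{44/43}$ and $\kappa^{42/43}$. The normalized trace is thus below $1-\kappa/3$ at the first endpoint and above $1+\kappa$ at the second. By continuity, some $\xi$ satisfies (4.2).

*Step 4: nilpotency.* For $0\le j<N$, let $s_j=(e_j+e_{j+N})/\sqrt2$ and $r_j=(e_j-e_{j+N})/\sqrt2$. Then
$$Xr_j=0,\qquad Xs_j=2\beta_0s_j+\xi s_{j-h}\quad(j\ge h).$$
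For $0<d<N$, the matrix $Z_-^d$ sends $s_j$ to $s_{j+d}$ if $j+d<N$. Otherwise it sends $s_j$ to $-r_{j+d-N}$, and we say that the step *wraps*.

All exponents in $Y$ lie between $h+12$ and $N/2+h+2$. Hence $XYs_j\in\operatorname{span}\{s_i:i>j\}$. The range of $X$ lies in the span of the $s_j$, so $XY$ is nilpotent.

*Step 5: the transfer matrix.* We claim that
$$E^TRE=I,\qquad E^TYRE=0,\qquad E^TRXE=\beta,\qquad E^TYRXE=\mu. \tag{4.4}$$
Since $2P^{-1}=\kappa(I+X)$ and $2Q^{-1}=\kappa(I+Y)$, substituting (4.4) in (2.5) gives (4.1).

Expand a nonempty alternating word in $X,Y$ into paths from one zero position to another. The $r$-part of the initial vector contributes nothing. Indeed, $X$ annihilates it, and an initial $Y$-step moves it beyond both zero positions without wrapping. For the $s$-part, every $X$-step starts at a position at least $h$. Only the last step can wrap, since a following $X$ would annihilate the result.

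Define the *progress* of a step as its displacement plus $h$ for an $X$-step, and its displacement minus $h$ for a $Y$-step. The possibilities are as follows.

| Step | Progress | Type |
|---|---|---|
| $\xi$-term of $X$ | $0$ | short |
| $W$ | $12$ | short |
| $2\beta_0$-term of $X$ | $h$ | medium |
| $W^2$ | $h+24$ | medium |
| term $(k,\Delta)$ of $Y_1$ | $h-12(k-1)+\Delta$ | medium |
| first term of $Y_2$ | $N/2+1$ | long |
| term $(k,\Delta)$ of $Y_2$ | $N/2-1-12(k-1)+\Delta$ | long |

Medium steps have progress at least $0.9h$, and long steps at least $N/2-0.1h$. Let $\Delta\in\{0,\pm3\}$ be the final position minus the initial one.

Suppose first that the path does not wrap. If it has at least as many $Y$-steps as $X$-steps, its displacement is at least 12, which is impossible. So the word is $(XY)^kX$, and the total progress is $h+\Delta$. This number is not divisible by 12 and is less than $1.8h$. Hence there is exactly one medium step and no long step.

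That step cannot be $W^2$. If it is the $2\beta_0$-term, then $k=\Delta=0$, which gives $\beta_0I$. Otherwise, reduction modulo 12 shows that it is the term $(k,\Delta)$ of $Y_1$. It can stand in $k$ places, so the entry equals
$$\tfrac12\,k\lambda^{k-1}\xi^2\cdot\frac{2\beta_{k,\Delta}}{w_k}=\beta_{k,\Delta}.$$

Now suppose that the last step wraps. Its length exceeds $N/4$, so it is long. The total progress is $N+\Delta$ if the first step is an $X$-step, and $N+\Delta-h$ otherwise. There are thus at most two long steps. Reduction modulo 3 shows that there is exactly one of each of the two kinds.

These two steps have joint progress at least $N-0.1h$. This excludes medium steps and paths starting with a $Y$-step. So the word is $(YX)^{k+1}$, and reduction modulo 12 selects the term $(k,\Delta)$ of $Y_2$. Either long step can be last, and the other can stand in $k$ places. None of these paths wraps earlier. The entry equals
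$$-\tfrac12\cdot2k\lambda^{k-1}\xi^2\cdot\kappa^2\cdot\Big(-\frac{\mu_{k,\Delta}}{\kappa^2w_k}\Big)=\mu_{k,\Delta}.$$
This proves (4.4). ∎

### 4.2. Periodic orbits

We now fix $\beta_0$. Put $\alpha=\kappa\beta_0$ and $\alpha'=\alpha-\kappa^2(1+\beta_0)$. For $\beta_0=\kappa t$ with $0\le t\le1$, Taylor expansion gives
$$e^{\alpha'}-(1-\kappa)(e^\alpha+\kappa)=\kappa^4\big(\tfrac12-t+O(\kappa)\big).$$
We may therefore choose $\beta_0=\kappa/2+O(\kappa^2)$ such that
$$e^{\alpha'}=(1-\kappa)(e^\alpha+\kappa). \tag{4.5}$$

An entire function of the delay $z$ acts on $L$-periodic sequences. This action depends only on its values at the $L$th roots of unity. Periodic orbits are built from such values in [8] as well. Define, componentwise,
$$\Psi(v)=\max(e^{\alpha z}v,\ e^{\alpha'z}v).$$
The map $\Psi$ is positively homogeneous, and $\Psi-\mathrm{Id}$ has Lipschitz constant $O(\kappa^2)$ in the maximum norm.

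**Lemma 7.** *Let $m\in\{1,2\}$, and let $G(z)$ be entire with real $m\times m$ Toeplitz coefficients. Let $1\le r\le\Lambda$, and assume the following.*

1. *$G-I$ vanishes to at least second order at 0, $G(1)=I$, and $\|G-I\|_*\le\kappa^7$.*
2. *The entries of $G$ have modulus at most $e^\Lambda$ on $|z|\le2r$. Its principal minors have modulus at least $e^{-\Lambda}$ on $|z|\le r$.*
3. *Some nonzero $L$-periodic sequence $a\ge0$ satisfies $\Psi(Ga)\ge0$ and $a_k^T\Psi(Ga)_k=0$ for all $k$.*

*Then, for every admissible $n\ge C_{\sigma,L}\Lambda$, there is a real Toeplitz AVE with positive definite $C,S$ and a solution $x^*$ with $m$ zero components, such that $\hat\rho<1/r$ and $x^*$ is not a point of attraction.*

*Proof.* For $H$ of the form (4.1), put
$$K=I+\kappa z(\beta+\mu),\qquad K'=K-\kappa^2z(I+\beta+z\mu). \tag{4.6}$$
Eliminate the primed indices by a Schur complement. This shows that every principal minor of $I+H$ is a principal minor of a matrix whose $i$th row is the $i$th row of $K$ or of $K'$.

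We first prescribe $K=e^{\alpha z}G$ and $K'=e^{\alpha'z}G$. Each such minor is then an exponential times a principal minor of $G$. Its modulus is at least $e^{-2\Lambda}$ on $|z|\le r$. Solving (4.6) gives
$$(1-z)\mu=\frac{K-I}{\kappa z}-\frac{K-K'}{\kappa^2z}+I,\qquad\beta=\frac{K-I}{\kappa z}-\mu. \tag{4.7}$$
The first right side vanishes at 0, and by (4.5) also at 1. Thus $\beta,\mu$ are entire, with $\mu(0)=0$ and $\beta(0)=\beta_0I$.

If $G=I$, the coefficient of $z^j$ in that right side is $O(\kappa^{2j})$ for $j\ge2$, and $-\mu_k$ is the sum of its coefficients with $j>k$. Hence $\|\mu\|_*=O(\kappa^4)$ and $\|\beta-\beta_0I\|_*=O(\kappa^3)$. These bounds persist under assumption 1, because $\|(1-z)^{-1}\|_*=O(1/\kappa)$.

Next we turn $\beta,\mu$ into polynomials of degree at most $D$, where $D>L$. Replace each $z^k$ with $k>D$ by $z^{k'}$, where $D-L<k'\le D$ and $k'\equiv k\pmod L$. This preserves the constant terms and the action on $L$-periodic sequences. By Cauchy's estimate on $|z|=2r$, the change is $O_\sigma(e^{2\Lambda}2^{-D})$, both on $|z|\le r$ and in $\|\cdot\|_*$.

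Redefine $K,K'$ by (4.6). For a suitable $D=O_{\sigma,L}(\Lambda)$, the norm bounds still hold and the minors still have no zero in $|z|\le r$. Apply Lemma 6. Since $\Phi_\emptyset=1$, formula (2.6) gives $\hat\rho<1/r$.

Finally, put $a'=(\kappa(I+\beta+z\mu)a)^-$ and define $x,y$ by (2.5). Since $R$ is a polynomial, these are periodic solutions of (2.3). By (4.1), we have $a'=(E^Ty)^-$ and
$$E^Tx+a=Ka+\big((K-K')a\big)^-=\max(Ka,K'a)=\Psi(Ga).$$
Assumption 3 gives $(E^Tx)^-=a$, so (2.4) also holds. Every sufficiently small positive multiple of this nonzero periodic solution is an error sequence of (1.2). Hence $x^*$ is not a point of attraction. ∎

### 4.3. Failure of attraction

**Theorem 4.** *For each $\sigma\ge\sigma_*$ there is an integer $k=O(\sigma\log\sigma)$ with the following property. For all large admissible $n$, some real Toeplitz AVE with positive definite $C,S$ has a solution with one zero component that is not a point of attraction, although $\hat\rho\le C_\sigma n^{-1/k}$.*

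*Proof.* Take $L=3$ and $a=(1,0,0)$. By the contraction principle, $\Psi(v)=(0,1,0)$ has a periodic solution $v=(0,1,0)+O(\kappa^2)$. Multiply $v$ by a positive number so that $v_0+v_1+v_2=1$. Let $\omega=e^{2\pi\iota/3}$ and $k\ge4$, and set
$$G(z)=\exp\big(z^{k-2}(1-z)(p_0+p_1z)\big).$$
Choose real $p_0,p_1=O(1)$ such that $G(\omega)=v_0+v_1\omega+v_2\omega^2$. Then $Ga=v$, which gives assumption 3 of Lemma 7.

The exponent has norm $O(\lambda_0^{-k})$, so assumption 1 holds for some $k=O(\kappa^{-1}\log\kappa^{-1})$. Assumption 2 holds with $\Lambda=O_\sigma(r^k)$. We may therefore take $r$ to be a small multiple of $n^{1/k}$. ∎

With two zero components, we let each one amplify a different frequency, using the factors $e^{tz}$ and $e^{-tz}$. These factors cancel in the determinant, so the linearizations do not detect them. The absolute value, however, converts each frequency into the other.

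**Theorem 5.** *Let $\sigma\ge\sigma_*$. For all large admissible $n$, some real Toeplitz AVE with positive definite $C,S$ has a solution with two zero components that is not a point of attraction, although $\hat\rho\le C_\sigma(\log n)/n$.*

*Proof.* Let $L=4l+1$ be the least integer of this form with $L\ge20/\sqrt\kappa$. Put
$$\theta_1=2\pi/L,\qquad\theta_2=2l\theta_1=\pi-\pi/L,\qquad\gamma=\cos\theta_1.$$
Then $\gamma>1/\lambda_0$ and $\cos\theta_2\le-\gamma$.

For $i=1,2$, let $v^{(i)}_k=-\cos k\theta_i$. By the contraction principle, there is an $L$-periodic sequence $a^{(i)}$ with
$$a^{(i)}=\big(v^{(i)}+(\Psi-\mathrm{Id})(a^{(i)}+v^{(i)})\big)^-. \tag{4.8}$$
The sequence $\Psi(a^{(i)}+v^{(i)})$ is the positive part of the same expression. It is therefore nonnegative and complementary to $a^{(i)}$. Moreover, $a^{(i)}_k=(\cos k\theta_i)^++O(\kappa^2)$.

We show that $a^{(1)}$ has a nonzero Fourier coefficient at $\theta_2$, and that $a^{(2)}$ has one at $\theta_1$. The Fourier sum of $(\cos k\theta_1)^+$ is
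$$\varphi(\theta)=\sum_{|k|\le l}\cos(k\theta_1)e^{-\iota k\theta}.$$
The three-term recurrence for the cosine gives
$$(\cos\theta-\cos\theta_1)\,\varphi(\theta)=\sin\frac{3\pi}{2L}\cos l\theta+\sin\frac\pi{2L}\cos(l+1)\theta.$$
Thus $|\varphi(\theta_2)|\sim\pi/(2\sqrt2L)$ and $\varphi(2\theta_1)\sim L/(3\pi)$ as $L\to\infty$. The substitution $k\mapsto-2k$ modulo $L$ shows that the Fourier sum of $(\cos k\theta_2)^+$ at $\theta_1$ is $\varphi(2\theta_1)$. Passing to $a^{(i)}$ changes these sums by $O(L\kappa^2)=O(L^{-3})$. Both coefficients are therefore nonzero.

For $t>0$, set
$$G(z)=\begin{pmatrix}1&z^2e^{tz}p_1(z)\\ z^2e^{-tz}p_2(z)&1\end{pmatrix}.$$
Here $p_i$ is a real polynomial of degree less than $L$ that vanishes at all $L$th roots of unity except $e^{\pm\iota\theta_i}$. Its remaining two values are determined by
$$G_{12}a^{(2)}=v^{(1)},\qquad G_{21}a^{(1)}=v^{(2)},$$
which can be arranged because the two Fourier coefficients are nonzero. By (4.8), assumption 3 of Lemma 7 holds with $a=(a^{(1)},a^{(2)})$.

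Interpolation shows that the coefficients of $p_1,p_2$ are $O_\sigma(e^{-t\gamma})$. Hence
$$\|G-I\|_*=O_\sigma\big(e^{-t(\gamma-1/\lambda_0)}\big).$$
Since also $G(1)=I$, assumption 1 holds for large $t$.

The exponentials cancel in the determinant. For $r\ge2$ and $|z|\le r$,
$$|\det G(z)-1|=|z^4p_1(z)p_2(z)|=O_\sigma\big(r^{2L+2}e^{-2t\gamma}\big).$$
Take $t$ to be a large multiple of $\log r$, depending on $\sigma$. Then this quantity is at most $\frac12$, and assumption 2 holds with $\Lambda=O_\sigma(r\log r)$. Lemma 7 therefore applies with $r$ a small multiple of $n/\log n$. ∎

**Remark.** These examples do not affect the convergence theorem for the Picard-CSCS method in [1]. That theorem assumes $\|A^{-1}\|<1$, which is not a hypothesis of the spectral criterion and is not claimed here. The norm criterion in the corollary of [1] also remains true. Its hypothesis makes all $M(F,\tilde F)$ contractions in one norm, and near $x^*$ each step multiplies the error by one of them.

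## 5. Conclusions

No bound on $\hat\rho$ by a positive constant guarantees local convergence of the nonlinear CSCS-like iteration in all dimensions, even when both parts of the splitting are positive definite. For each sufficiently large fixed shift and at most $m$ zero components, with $m\ge2$ fixed, Theorems 3 and 5 show that the best possible bound has order $(\log n)/n$. For one zero component and large shifts, Theorems 2 and 4 show that the bound still decays polynomially, but more slowly.

Two cases remain open. When the number of zero components is unrestricted, our results for large shifts leave a gap between the orders $n^{-5}$ and $(\log n)/n$. For small shifts, we have proved only the sufficient condition of Theorem 1.
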